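# How Pixel IDs Impact the Width of U-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixel coordinates are a common extra input to segmentation networks, yet there is reason to think them redundant. Rumberger et al. showed that a $d$-dimensional U-Net with $l$ pooling layers of factor $f$ and learnt upsampling can generate $N=f^{dl}$ pixel IDs by itself, and asked whether this makes such inputs obsolete. We answer their question in terms of *width*, i.e. channels times bits per activation, for fixed $d$ and $f$, blocks of bounded spatial radius, and growing $l$. We construct an instance segmentation task on periodic images that takes width $O(l)$ with IDs but $\Omega(\sqrt N)$ without. For $d\ge2$, a gap persists even for a fully shift equivariant mask defined on all images over an $O(l)$-bit alphabet: it takes width $O(l)$ with IDs but $\Omega(N^{(d-1)/(2d-1)})$ without. Furthermore, we prove that both exponents are optimal if the network without IDs may use strided convolutions and arbitrarily deep blocks. Under the same conditions, for $d=1$, IDs save at most a factor $O(l^2)$ on shift equivariant targets defined on all images.

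## 1. Introduction

Supplying a CNN with pixel positions is a popular remedy for its inability to tell same-looking objects apart [2, 3]. However, CNNs also acquire positions unaided, for instance from zero padding [4]. Rumberger et al. [1] proved that a U-Net needs no padding for this. Learnt upsampling lets it assign distinct IDs to the $N=f^{dl}$ pixels of a window, and without padding it can distinguish no more than $N$ same-looking objects. They asked whether positional inputs might therefore be obsolete [1, Sec. 3.3].

Absolute coordinates trivially help on targets that depend on absolute position. The substance of the question lies in IDs that the U-Net could generate itself, and in targets that do not depend on position. To our knowledge, neither case has been settled. The evidence for positional inputs and position-dependent weights in [2, 5] is empirical. The separations in [6, 7] concern sample complexity and favor weight sharing. The closest theory studies node identifiers in graph networks [8, 9] and in local distributed decision [10], and does not bound the width of encoder-decoder networks.

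We determine the largest factor in width that IDs can save. With $\theta=(d-1)/(2d-1)$, in the model of Sec. 2, our results are as follows.

| Target | Factor attained | Factor never exceeded |
|---|---|---|
| Equivariant to shifts by multiples of $f^l$ | $\Omega(\sqrt N/l)$ | $O(\sqrt N)$ |
| Equivariant to all shifts on all images, $d\ge2$ | $\Omega(N^\theta/l)$ | $O(N^\theta)$ |
| Equivariant to all shifts on all images, $d=1$ | – | $O(l^2)$ |

Thus $\theta=1/3$ for images and $\theta=2/5$ for volumes. The examples use only the IDs $x\bmod f^l$. The last column covers every image-independent positional encoding, and allows the simulating network strided convolutions and arbitrarily deep blocks.

The cause of the gap is that a U-Net generates its IDs in the decoder. In the encoder, same-looking regions all send the same message, whereas with IDs they can divide the work. For an equivariant target on all images, the network must also verify that the regions look the same. A region of side $t$ can compare about $t^{d-1}$ bits with its neighbors, and $N/t^d$ regions are available to share the work. These quantities balance at $N^\theta$.

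We borrow several tools: the entropy bound for the index problem of one-way communication (cf. [11]), crossing sequences [12], and wires that carry bits through a tiling (cf. [13]). Making a promise locally checkable, and simulating an algorithm under all possible IDs, both appear in [10].

## 2. Analysis of Information Flow in U-Nets

We first define the networks we compare, and then show what limits a network without IDs.

Images are maps from $\mathbf Z^d$ to a finite alphabet, whose symbols we identify with binary codes. Valid convolutions evaluate a finite window of the computation on this grid. Write $[m]=\{0,\dots,m-1\}$, let $\mathbf 1$ be the all-ones vector, and let $B(c,r)$ be the ball of radius $r$ in $\mathbf Z^d$. All distances are $\ell_\infty$ distances.

The *level-$i$ cell* $c\in\mathbf Z^d$ is the pixel cube $f^ic+[f^i]^d$. Its *children* are the level-$(i-1)$ cells $fc+[f]^d$. Pixel $x$ lies in the level-$i$ cell $x^{(i)}=\lfloor x/f^i\rfloor$. Cells of level $l$ are *top cells*. We choose the origin so that cells are aligned with the pooling windows.

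A *plain U-Net* has the architecture of [1], with $l$ downsampling and $l$ upsampling blocks and skip connections. It may downsample by max pooling or by strided convolution. A block may have any number of conv+ReLU layers, but its spatial radius is bounded independently of $l$. An *ID-fed U-Net* uses max pooling and receives, at pixel $x$, the base-$f$ digits of $x\bmod f^l$ as extra input. The *width* is the largest number of channels in a layer times the number of bits per activation.

**Definition 1 (Pyramid).** *A pyramid of width $W\ge1$ and radius $K\ge1$ computes, from an image $I$, maps $E_0=I,E_1,\dots,E_l,D_l,\dots,D_0$, and outputs $D_0$. The maps $E_i$ and $D_i$ assign at most $W$ bits to each level-$i$ cell, where*

- *$E_i(c)$ is a function of $E_{i-1}$ within distance $K$ of the children of $c$;*
- *$D_l(c)$ is a function of $E_l$ on $B(c,K)$;*
- *$D_i(c)$, for $i<l$, is a function of $E_i$ on $B(c,K)$ and of $D_{i+1}$ on $B(\lfloor c/f\rfloor,K)$.*

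*These functions are arbitrary and may vary with $c$. Index their arguments relative to $c$. The pyramid is **periodic** if the functions at level $i$ depend only on $c\bmod f^{l-i}$. It is **plain** if those for $E_1,\dots,E_l,D_l$ do not depend on $c$, and the others depend only on $c\bmod f$.*

Implied constants depend only on $d$, $f\ge2$ and the radius.

**Lemma 1 (U-Nets and Pyramids).**

1. *A plain U-Net of width $W$ is a plain pyramid of width $W$ and bounded radius. With image-independent extra inputs at any layers, or with untied weights, it is still a pyramid.*
2. *A plain pyramid of width $W$ is computed by a plain U-Net with strided convolutions and $O(W)$ binary channels.*
3. *Suppose a periodic pyramid has width $O(l)$, and its functions can be evaluated from their arguments and the cell position in space $O(l)$ and time $l^{O(1)}$. Then it is computed by an ID-fed U-Net with $O(l)$ binary channels and $l^{O(1)}$ weights.*

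**Proof.** (1) Let $E_i$ be the map after $i$ downsamplings and $D_i$ the output of the decoder convolutions at level $i$. The skip connection is a local function of $E_i$, which we absorb into the function for $D_i$. Extra inputs are absorbed into the dependence on $c$.

(2) One convolution gathers the arguments of a function into $O(W)$ channels. Layers of kernel size 1 then run through all argument patterns. For each pattern they compute its indicator, $\mathrm{ReLU}(1-\text{Hamming distance})$, and use it to add the corresponding value to $W$ accumulator channels.

An encoder block does this at every position as though it were a first child, and the stride retains the right positions. The block also keeps its input for the skip connection. A decoder block above level 0 ends by gathering its output on $B(c,K)$. The transposed convolution copies this to the children, and turns a constant channel into a one-hot code of the child's position modulo $f$.

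(3) Proceed as in (2), carrying the position along. Setting the new features to zero except at first children makes max pooling act as subsampling. Replace each lookup by the usual layered circuit simulating a Turing machine, which has width $O(l)$ and depth $l^{O(1)}$. AND and NOT are $\mathrm{ReLU}(u+v-1)$ and $\mathrm{ReLU}(1-u)$. ∎

**Lemma 2 (Locality).** *In every pyramid:*

1. *For $j\le i$, $E_i(c)$ is determined by $E_j$ inside the level-$i$ cells $B(c,K)$.*
2. *For each $j$, the output at $x$ is determined by the pixels of the level-$j$ cells $B(x^{(j)},4K)$, together with $E_j$ inside the top cells $B(x^{(l)},4K)$.*

**Proof.** (1) Measured in level-$j$ cells, the dependence reaches at most $K(1+f+\dots+f^{i-j-1})<Kf^{i-j}$ beyond $c$.

(2) The parents of $B(x^{(i)},2K)$ lie in $B(x^{(i+1)},K)$. By induction, the output uses $D_i$ only on $B(x^{(i)},2K)$. Hence the decoder reads $E_i$ only on $B(x^{(i)},3K)$. Apply (1), descending to level $j$ if $i\ge j$ and to level 0 otherwise. ∎

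### 2.1. Encoding Repeated Patterns

Both of our examples have the following form. Let
$$s=f^h,\qquad t=f^{h+2}\ge4s,\qquad R=f^l/t,$$
where $0\le h\le l-2$. *Patch* $m$ is the cube $tm+[t]^d$. For an index set $A\subseteq[s]^d$ of size $n$, an image $I_{X,Y}$ displays many copies of two patterns $X,Y\in\{0,1\}^A$. The correct output depends on
$$\chi(X,Y)=\max_{a\in A}\min(X_a,Y_a).$$
We require two properties.

- **(P1)** There are fixed pixel sets $P,P'$ at distance greater than $s$ such that pixels in $P$ depend only on $X$, pixels in $P'$ only on $Y$, and all other pixels on neither.
- **(P2)** Patches fall into at most $8^d$ types, independent of $X$. For two patches of the same type, $I_{X,0}$ looks the same on the $3^d$ patches centered on each.

The *test distribution* draws $X$ and $a\in A$ independently and uniformly, and lets $Y$ be the indicator of $a$. Then $\chi=X_a$ is a fair bit. Let $\eta$ denote the binary entropy function.

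**Lemma 3 (Repeated Patterns Yield Repeated Messages).** *Assume (P1) and (P2), and let $V$ be a fixed set of pixels at distance at least $s$ from $P$. Suppose $\chi$ can be predicted from the outputs of a plain pyramid on $V$, with error at most $\varepsilon<1/2$ under the test distribution. Then*
$$W\ge(1-\eta(\varepsilon))\,n/\kappa,\qquad\text{where }\kappa=\big(8f^3(4K+1)\big)^d .$$

**Proof.** If $s<4K+1$, the right side is below 1. Otherwise take the largest $i$ with $(4K+1)f^i\le s$. Then $f^i$ divides $t$, and $t/f^i<f^3(4K+1)$.

Let $M(X)$ be the entire map $E_i$ on the image $I_{X,0}$. By plainness, Lemma 2(1) and (P2), two level-$i$ cells have equal values if they occupy the same position in patches of the same type. Thus $M(X)$ is described by at most $8^d(t/f^i)^dW\le\kappa W$ bits.

The pixels that determine one value $E_i(c)$ lie in a cube of diameter less than $(2K+1)f^i\le s$. This cube meets at most one of $P,P'$. So $E_i$ on $I_{X,Y}$ is determined by $M(X)$ and $Y$. For $x\in V$, the pixels of $B(x^{(i)},4K)$ are at distance less than $s$ from $x$, and hence avoid $P$. By Lemma 2(2), the prediction is a function of $M(X)$ and $a$.

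Let $\varepsilon_a$ be its error given $a$. Subadditivity of entropy, Fano's inequality and concavity of $\eta$ give
$$\kappa W\ge H(M)\ge n-\sum_aH(X_a\mid M)\ge n-\sum_a\eta(\varepsilon_a)\ge n(1-\eta(\varepsilon)).\qquad∎$$

## 3. Analysis of the Impact of Pixel IDs on Width

We give an example for metric learning, then one for a shift equivariant mask, and finally show that neither exponent can be improved.

### 3.1. Segmenting Same-looking Instances

**Theorem 1 (Gap for Instance Segmentation).** *For $d\ge1$ and $l\ge2$, there is a family of segmented periodic images with $O(l)$-bit pixels, closed under shifts, with the following properties.*

*I. An ID-fed U-Net with $O(l)$ binary channels and $l^{O(1)}$ weights yields embeddings that are constant on instances. Two instances get equal embeddings only if they are translates by a vector in $f^l\mathbf Z^d$.*

*II. There are a distribution on the family and two adjacent pixels for which the following holds. If the embeddings of a plain U-Net at these pixels reveal, with error at most $\varepsilon<1/2$, whether they belong to one instance, then its width is $\Omega((1-\eta(\varepsilon))\sqrt N)$.*

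**Proof.** Take $h=\lfloor(l-2)/2\rfloor$ and $A=[s]^d$. Then $s$ divides $R$, and $n=\Omega(\sqrt N)$.

In $I_{X,Y}$, pixel $x$ displays its *residue* $\rho=x\bmod t$ and one bit. The bit is $X_a$ if $\rho=a\in A$, it is $Y_a$ if $\rho=a+2s\mathbf 1$ with $a\in A$, and it is 0 otherwise. If $\chi=0$, every patch is one instance. If $\chi=1$, every patch consists of two instances, given by $\rho_1<2s$ and $\rho_1\ge2s$. The family consists of all translates of these segmented images.

**Part I.** Assign to each level-$(h+2)$ cell $c$ the index $a(c)=c\bmod s$. In any translate, $c$ contains exactly one pixel displaying each residue. The encoder passes up the bits of the two pixels with residues $a(c)$ and $a(c)+2s\mathbf 1$, and takes their minimum at level $h+2$. Above that level it takes maxima. Every index occurs in every top cell, so the bottleneck obtains $\chi$, which the decoder passes down.

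Pixel $x$, displaying residue $\rho$, outputs $(x-\rho)\bmod f^l$ and a bit saying whether both $\chi=1$ and $\rho_1\ge2s$. Since $x-\rho$ is the first pixel of its translated patch, these embeddings are as claimed. Lemma 1(3) yields the U-Net.

**Part II.** Let $P$ and $P'$ consist of the pixels with residues in $A$ and $A+2s\mathbf 1$, respectively. Then (P1) holds, and (P2) holds with one type. The pixels $2s\mathbf 1$ and $2s\mathbf 1-e_1$ are at distance at least $s$ from $P$, and share an instance iff $\chi=0$. Apply Lemmas 1(1) and 3. ∎

### 3.2. Shift Equivariant Targets

The network of Theorem 1 relies on its input being periodic. We now remove this promise.

**Theorem 2 (Gap for a Shift Equivariant Mask).** *For $d\ge2$ and $l\ge3$, there is a binary mask $F$, defined on all images over an $O(l)$-bit alphabet and equivariant to all shifts, with the following properties.*

*I. An ID-fed U-Net with $O(l)$ binary channels and $l^{O(1)}$ weights computes $F$ on all images.*

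*II. There are a distribution of images and a pixel at which a plain U-Net needs width $\Omega((1-\eta(\varepsilon))N^\theta)$ to predict $F$ with error at most $\varepsilon<1/2$.*

**Proof.** We join the copies of each pattern by wires, so that their agreement can be checked locally. Take
$$h=\Big\lfloor\frac{d(l-3)}{2d-1}\Big\rfloor,\qquad A=\{a\in[s]^d: a_1+\dots+a_d\equiv0 \bmod s\}.$$
Then $n=s^{d-1}=\Omega(N^\theta)$, $R\ge f$, and $(R/f)^d\ge n$.

**Labels and wires.** Let $Q=[f^l]^d$. The *label* $\lambda(y)$ of $y\in Q$ consists of the residue $y\bmod t$ and one *zone* per axis. The zone says whether $\lfloor y_k/t\rfloor$ is $0$, is $R-1$, or lies between them. In particular, the label reveals on which faces of $Q$ the pixel lies.

For $a\in A$, the *$X$-wire* $a$ has *nodes* $a+tm$, for $m\in[R]^d$. The nodes for $m,m+e_k\in[R]^d$ are joined by a straight segment if $k=d$ or $m_d=0$. The *$Y$-wire* $a$ has nodes $a+2s\mathbf 1+tm$, joined if $k=d$ or $m_d=R-1$. The two families form interleaved combs, and each wire is connected. We need three further facts.

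- **(W1)** An axis-parallel line contains nodes of at most one wire. Indeed, the residues of its $d-1$ fixed coordinates determine both the family and $a$.
- **(W2)** The two families are at distance greater than $s$. A coordinate that is constant along both an $X$-segment and a $Y$-segment has residue in $[s]$ on one and in $2s+[s]$ on the other, which suffices. Such a coordinate exists unless $d=2$ and the segments are perpendicular. In that case, an $X$-segment in direction 1 has $y_2<s$, while all $Y$-wires have $y_2\ge2s$. Likewise, a $Y$-segment in direction 1 has $y_2\ge(R-1)t+2s$, while all $X$-wires have $y_2<(R-1)t+s$.
- **(W3)** The label $\lambda(y)$ determines whether $y$ is a node of a given wire, whether it lies on a segment of that wire in direction $k$, and whether such a segment continues to $y+e_k$. All of these conditions involve only residues and zones.

**The mask.** A pixel is either blank, or displays a label and $d$ bits. Call a cube $z+Q$ *valid* in an image if the following hold.

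- **(V1)** Pixel $z+y$ displays the label $\lambda(y)$, for every $y\in Q$.
- **(V2)** The $d$ bits agree at each node, and the $k$-th bit is constant along each segment in direction $k$. Each wire then has a single value, and these values define $X$ and $Y$.
- **(V3)** $\chi(X,Y)=0$.

Set $F(I)(x)=1$ iff $x$ lies in a valid cube. This is equivariant to all shifts.

**Part I.** Call a pixel *faulty* if its label declares it a node and its bits disagree, or if its label declares a segment continuing in direction $e_k$ and the next pixel does not display the same $k$-th bit. Under (V1), the absence of faulty pixels in the cube is equivalent to (V2).

Assign an index $a(c)\in A$ to each level-$(h+2)$ cell $c$, by reading $a_1,\dots,a_{d-1}$ from $h(d-1)$ of the base-$f$ digits of $c\bmod(R/f)$. There are enough digits because $(R/f)^d\ge n$. Say that $c$ *fires* if it contains pixels displaying the residues $a(c)$ and $a(c)+2s\mathbf 1$, both with first bit 1. This is detected by passing two bits up the encoder.

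Under (V1) and (V2), a cell contained in the cube fires iff $X_{a(c)}=Y_{a(c)}=1$. The cube contains at least $R-1\ge R/f$ consecutive such cells along each axis, so every index occurs. Hence a cube is valid iff it has the right labels, contains no faulty pixel, and wholly contains no firing cell.

For a cell $c$ of any level, let $S(c)$ be the set of $z$ such that the box $c\cap(z+Q)$ is nonempty and satisfies these three conditions. Then $z\in S(c)$ iff

- $z+Q$ meets $c$;
- $z\in S(c')$ for every child $c'$ that $z+Q$ meets; and
- $c$ is not a firing cell contained in $z+Q$.

We show that $S(c)$ has a short description. Since $c$ is no larger than $Q$, every cube meeting $c$ contains a corner pixel $v$ of $c$. Let $S(c,v)$ consist of those $z\in S(c)$ whose cube contains $v$. Labels reveal faces, so walking from $v$ along the edges of $c$ shows that all members of $S(c,v)$ cut out the same box.

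Given one member $z$, an offset $z'$ is therefore a member iff it yields the same box and the same labels on it. This means $z'\equiv z\bmod t$ and that, for each axis $k$ and pixel $x\in c$, the numbers $x_k-z'_k$ and $x_k-z_k$ lie in the same one of five intervals: below 0, one of the three zones, or at least $f^l$. So $S(c,v)$ is empty or a product of $d$ arithmetic progressions of difference $t$. With offsets stored relative to the enclosing top cell, $S(c)$ takes $O(l)$ bits.

The encoder computes these sets recursively. A cube meeting the top cell $c$ lies within $B(c,1)$, and is valid iff its offset belongs to $S(c')$ for every top cell $c'$ it meets. Thus the bottleneck can list the valid cubes meeting $c$. Valid cubes that share a pixel coincide, again by walking to the faces, so the list has at most $2^d$ entries. The decoder passes it down, and each pixel tests membership.

In all these steps, membership of $z$ depends on comparisons with $O(1)$ residues and $O(1)$ thresholds. The new endpoints are found by trying the $O(1)$ offsets with those residues next to those thresholds. This takes space $O(l)$ and time $l^{O(1)}$, so Lemma 1(3) applies.

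**Part II.** Let $I_{X,Y}$ be blank outside $Q$ and display $\lambda$ on $Q$. If a pixel is a node of a wire, or lies on one of its segments in direction $k$, its $k$-th bit is that wire's value $X_a$ or $Y_a$. All other bits are 0. By (W1), this is well defined and satisfies (V2).

Let $P,P'$ be the unions of the $X$-wires and of the $Y$-wires. Then (W2) gives (P1). By (W3), the content of a patch of $I_{X,0}$ is determined by $X$ and its zones, counting "outside" as a fourth zone. Three consecutive patches along an axis have at most 8 zone sequences, which gives (P2).

The pixel $2s\mathbf 1$ is a node of the $Y$-wire 0, and $F$ equals $1-\chi(X,Y)$ there. Apply Lemmas 1(1) and 3. ∎

### 3.3. Removing Pixel IDs (thus Matching Both Exponents)

**Theorem 3 (Simulation without IDs).** *Let a pyramid of width $W$ compute a map $F$ on all images over a finite alphabet. Then a plain U-Net with strided convolutions computes $F$ exactly, with width*

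- *(a) $O(W\sqrt N)$, if $F$ is equivariant to shifts in $f^l\mathbf Z^d$;*
- *(b) $O(WN^\theta)$ for $d\ge2$, and $O(Wl^2)$ for $d=1$, if $F$ is equivariant to all shifts.*

Every ID-fed U-Net satisfies the hypothesis of (a). For (b), we first show that the content of a distant cell can be replaced by a canonical one, whose description is proportional in length to its surface when $d\ge2$.

Fix the pyramid and a level $1\le j\le l$. A *unit* is a value $E_i(c')$ with $0\le i\le j$, and belongs to the level-$j$ cell containing $c'$. It lies in the *rim* of that cell if some level-$i$ cell outside it is within distance $K$ of $c'$. When a unit reads a unit of another level-$j$ cell, the latter is a rim unit, and the two cells are within distance $K$. Every level-$j$ unit is a rim unit. A rim has at most
$$\mu_j=2dK\sum_{i=0}^jf^{i(d-1)}$$
units.

For a level-$j$ cell $g$, *run $g$* applies the pyramid to the image translated by $-f^jg$. We attach each unit of this run to the cell of the untranslated image from which it came.

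**Definition 2 (Record and Canonical Image).** *The **record** of a level-$j$ cell $c$ in $I$ lists, for all runs $g\in B(c,2K)$, the rim values of all cells in $B(c,K)$. A filling of $c$ with pixel values **fits** the record if, in each of these runs, it reproduces the recorded rim of $c$ when the units of $c$ are evaluated level by level, with recorded values used for units outside $c$. The image $\Pi_jI$ holds in each cell the lexicographically first filling that fits.*

The true content fits, so $\Pi_jI$ exists. A record has $O(W\mu_j)$ bits. Indexed relative to $c$, it is a function of the pixels in $B(c,2K)$. Crucially, this is the same function for every $c$, because the runs are positioned relative to $c$. The same is true of the map from records to canonical fillings.

**Lemma 4 (Exchanging a Distant Cell).** *Let $F$ be equivariant to all shifts. Let $J,J'$ differ only inside the level-$j$ cell $g$. Suppose that on each cell of $B(g,2K)$, each of them agrees with $I$ or with $\Pi_jI$. Then $F(J)(x)=F(J')(x)$ whenever $g\notin B(x^{(j)},4K)$.*

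**Proof.** We work in run $g$. Let $\tilde J$ equal $J$ on $B(g,2K)$ and $I$ elsewhere. We claim that every rim unit has the same value on $\tilde J$ as on $I$.

Assume this for all levels below $i\ge0$. The level-$i$ units of a cell $c$ are computed from the content of $c$ and from rim units of other cells at levels below $i$, which are unchanged. If $c$ holds its content from $I$, its units are unchanged too. Otherwise it holds its canonical filling, and $c\in B(g,2K)$. Run $g$ is then part of its record, so its level-$i$ rim units are unchanged by the definition of fitting. This proves the claim.

By Lemma 2(1), $E_j$ therefore has the same values on $B(g,K)$ for $J$ as for $I$, and likewise for $J'$. Outside $B(g,K)$, $E_j$ does not depend on the content of $g$. So $J$ and $J'$ have the same map $E_j$ in run $g$. By Lemma 2(2), the two translated images give equal outputs at $x-f^jg$. Equivariance completes the proof. ∎

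**Proof of Theorem 3.** Part I compresses the image up to a level $h$ with $1\le h\le l$. Part II evaluates the pyramid on the compressed image under all possible positions. Part III chooses $h$.

**Part I.** Let $I^0=I$, and let $r_0$ be the map of pixel values. In case (b), for $1\le j\le h$, let $r_j$ be the map of level-$j$ records of $I^{j-1}$, and let $I^j=\Pi_jI^{j-1}$. In case (a), let $r_j(c)$ be the raw content of $c$, and let $I^j=I$. In both cases $r_j(c)$ determines $I^j$ on $c$, and is a fixed function of $r_{j-1}$ on the children of $B(c,2K)$.

Fix a pixel $x$ and let $J^0=I$. Let $J^j$ equal $J^{j-1}$ on the level-$j$ cells $B(x^{(j)},4K)$, and $I^j$ elsewhere. We claim
$$F(J^h)(x)=F(I)(x).\tag{1}$$
In case (a) this is trivial. In case (b), pass from $J^{j-1}$ to $J^j$ by replacing the cells $g\notin B(x^{(j)},4K)$ one at a time. Only finitely many of them can affect $x$.

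A cell of $B(g,2K)$ is at distance at least $2K+1$ from $x^{(j)}$. Its children are thus at distance at least $2Kf+1>4K$ from $x^{(j-1)}$, so $J^{j-1}=I^{j-1}$ on it. At every step, it therefore holds its content from $I^{j-1}$ or from $\Pi_jI^{j-1}$. Lemma 4 applies to each replacement, proving (1).

**Part II.** For $j\ge h$, let $\Lambda_j$ be the set of level-$j$ cells inside the top cells $B(0,4K)$. Define a table $T_j(c)$ with one entry for each $p\in\Lambda_j$. The entry lists $E_h$ inside $p$, for the image $I^h$ translated by $f^j(p-c)$. At every level, a table holds
$$|\Lambda_h|=(8K+1)^df^{d(l-h)}$$
values of $W$ bits.

The table $T_h(c)$ is a fixed function of $I^h$ on $B(c,K)$, and hence of $r_{h-1}$ on the children of $B(c,3K)$. Entry $p$ of $T_{j+1}(c)$ is the concatenation, over $e\in[f]^d$, of the entries $fp+e$ of $T_j(fc+e)$. So a plain encoder can compute $r_j$ for $j\le h$ and $T_j$ for $j\ge h$.

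At the top cell $c$, the bottleneck collects entry $p$ of $T_l(c+p)$ for each $p\in B(0,4K)$. The result $G(c)$ is $E_h$ on $\Lambda_h$, for the image $I^h$ translated by $-f^lc$. Each cell $c$ of a lower level copies its parent's data and appends $c\bmod f$. At every level $j\le h$, cell $c$ also appends $r_j$ on $B(c,5fK)$.

The last decoder function, at $x$, thus has access to $G(x^{(l)})$, to $x\bmod f^l$, and to $r_j$ on $B(x^{(j)},5fK)$ for all $j\le h$.

These data determine $J^h$ on the cells $B(x^{(h)},6K)$. Indeed, $J^h(y)=I^j(y)$, where $j$ is the largest index in $\{1,\dots,h\}$ with $y^{(j)}\notin B(x^{(j)},4K)$, or $j=0$ if there is none. If $j=h$, the required value of $r_h$ is available. If $j<h$, then $y^{(j+1)}\in B(x^{(j+1)},4K)$, so $y^{(j)}\in B(x^{(j)},5fK)$ and the required value of $r_j$ is available as well.

Now consider the given pyramid on $J^h$ translated by $-f^lx^{(l)}$. On the translate of $B(x^{(h)},5K)$, its map $E_h$ can be computed from the pixels just recovered, whose positions are known from $x\bmod f^l$. On the rest of $\Lambda_h$ it equals $G(x^{(l)})$, because $J^h=I^h$ outside $B(x^{(h)},4K)$.

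By Lemma 2(2), this determines the output at $x\bmod f^l$. By equivariance and (1), that output is $F(I)(x)$. We have constructed a plain pyramid of radius $5fK$ that computes $F$.

**Part III.** If a value of $r_j$ has $b_j$ bits, the width is
$$O\Big(l+Wf^{d(l-h)}+\sum_{j\le h}b_j\Big).$$
In case (a), $b_j\le Wf^{dj}$, and $h=\lceil l/2\rceil$ gives $O(W\sqrt N)$. In case (b), $b_j=O(W\mu_j)$, and we take $h=\lceil dl/(2d-1)\rceil$. For $d\ge2$, the sum is $O(Wf^{(d-1)h})$, and both $f^{(d-1)h}$ and $f^{d(l-h)}$ are $O(N^\theta)$. For $d=1$, we have $h=l$ and $\mu_j=O(j+1)$, which gives $O(Wl^2)$. Lemma 1(2) yields the U-Net. ∎

## 4. Impact of Practical Design Choices

### 4.1. Padding, Pooling and Stacking

**Zero padding:** Lemma 3 uses weight sharing only in the encoder, so supplying IDs to the decoder does not affect our lower bounds. Neither does zero padding of a tile that is a box of top cells containing $[f^l]^d$. The encoder values in that proof then depend additionally on which adjacent patches lie outside the tile. This multiplies the number of types by at most $4^d$. Thus the location awareness described in [4] does not replace IDs either.

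**Max pooling:** For $d\ge2$, Theorem 3(a) fails if max pooling is the only downsampling allowed. Let $F$ output, throughout each top cell, the last pixel of that cell. On binary images, a pyramid of width 1 computes $F$. Take two images that vanish off the line $y_2=\dots=y_d=f^l-1$, with ones on it at $y_1\equiv-1$ and at $y_1\equiv0\bmod f$, respectively. The outputs of the first block are $f$-periodic along axis 1 and are shifts of each other along it, so max pooling makes them equal. By Lemma 2(2) with $j=1$, the outputs at the origin agree once $f^{l-1}>4K+1$, whatever the width. The values of $F$ differ.

**Stacking:** A plain U-Net with $O(l)$ binary channels can reproduce an $O(l)$-bit input and append the digits of $x\bmod f^l$, a variant of [1, Cor. 5]. Hence two plain U-Nets in series solve the tasks of Theorems 1 and 2 at width $O(l)$, while a single one needs width exponential in $l$.

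### 4.2. Unlimited Precision

**Corollary 1 (Real-valued Activations).** *Extend the task of Theorem 1 to grey values $X\in[0,1]^A$, subject to $\chi\in\{0,1\}$. An ID-fed U-Net solves it with $O(l)$ real channels. A plain U-Net that solves it on all these images needs $\Omega(\sqrt N)$ real channels.*

**Proof.** Part I of Theorem 1 applies to the grey values only selection by a binary gate, minima and maxima, all of which ReLU layers and max pooling implement.

For the lower bound we use the Borsuk–Ulam theorem, as is standard for continuous widths [14]. Suppose a plain U-Net has $C$ channels, with $\kappa C<n$. The map $M$ in the proof of Lemma 3 is now a continuous map from $[0,1]^A$ to $\mathbf R^{\kappa C}$. The boundary of the cube is an $(n-1)$-sphere, so some $X$ on it satisfies $M(X)=M(\mathbf 1-X)$. Choose $a$ with $X_a\in\{0,1\}$ and let $Y$ be its indicator. The images $I_{X,Y}$ and $I_{\mathbf 1-X,Y}$ give the same pair of embeddings at the two test pixels. These pixels share an instance in exactly one of the two images. ∎

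## 5. Discussion and Conclusion

The ability of a U-Net to generate pixel IDs [1] does not make them obsolete as inputs. For blocks of bounded radius, withholding them can cost a factor in width that is exponential in the number of levels. If strided convolutions and arbitrarily deep blocks are allowed, the worst-case factor is $\sqrt N$ for targets equivariant to shifts by multiples of $f^l$. It is $N^{(d-1)/(2d-1)}$ for fully shift equivariant targets on all images in dimension $d\ge2$. Both statements hold up to a factor $O(l)$.

These results concern representation and are asymptotic. Our examples are synthetic, and the constant in Lemma 3 makes the lower bounds uninformative at common depths such as $l=4$. The simulation uses lookup tables, so it bounds the width but does not give a comparable bound on the number of weights. We have not determined whether the factor $l^2$ is necessary for $d=1$. Nor have we determined the exponent for embeddings whose induced segmentation, though not the embedding itself, is shift equivariant on every image.
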